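# THE OPTIMAL SAMPLE COMPLEXITY OF PARETO STATIONARITY WITH PREFERENCE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference-controlled agent should be Pareto stationary, and it should also be stationary for a similarity between its returns and a user's preference. The analysis of the PreCo update guarantees both properties to accuracy $\epsilon$ only after order $\epsilon^{-8}$ samples. We determine the optimal cost for smooth monotone similarities. A gated variant of PreCo reaches Pareto accuracy $\epsilon$ and similarity accuracy $\delta$ with $\tilde{\mathcal O}(\delta^{-1}\epsilon^{-4}+\delta^{-4})$ samples. We prove a matching lower bound for all randomized algorithms, already with two objectives. Thus each property alone costs $\epsilon^{-4}$, while the pair costs $\epsilon^{-5}$. The extra factor becomes logarithmic for concave similarities and bounded returns. For the specific similarity gradient used by PreCo, we prove an $\tilde{\mathcal O}(\epsilon^{-4})$ bound with two objectives and show that no guarantee is possible with three.

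## 1 INTRODUCTION

In Multi-Objective Reinforcement Learning (MORL), reaching some Pareto stationary policy is easy, since optimizing one objective suffices. The difficulty is to reach one that reflects a preference. Anonymous (n.d.), which we call the PCRL paper, proposes the PreCo update for this purpose. PreCo adds a similarity gradient with weight $\lambda$ to a min-norm combination of the $m$ objective gradients.

The main theorem of that paper, PCRL Theorem 4.1, bounds the average squared Pareto residual by $\mathcal O(mT^{-1/2})$ for constant $\lambda$. PCRL Theorem 4.3 leaves a squared similarity residual of order $\lambda^{-2}$, so similarity accuracy $\delta$ needs $\lambda\asymp1/\delta$. The cost of control is therefore the dependence on $\lambda$ hidden in the main theorem. In its proof, this dependence is quartic.

We reduce this dependence to linear and prove that linear is optimal. Table 1 compares the bounds. The parameter $\mu\in[0,1]$ is a lower bound on the total weight that the similarity gradient gives to the objectives.

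| Method | Samples for both guarantees |
|---|---|
| PreCo, from the PCRL proof with tuned step sizes | $m\,\delta^{-4}\epsilon^{-4}+m^2\delta^{-2}\epsilon^{-4}$ |
| Optimizing the similarity alone (Ghadimi et al., 2020), if $\mu>0$ | $\mu^{-4}\epsilon^{-4}+\delta^{-4}$ |
| **Gated PreCo (Theorem 4.1)** | $\min\{\mu^{-1},\delta^{-1}\}\,\epsilon^{-4}+\delta^{-4}$ |
| **Lower bound for all algorithms (Theorem 4.2)** | $\min\{\mu^{-1},\delta^{-1}\}\,\epsilon^{-4}+\delta^{-4}$ |
| **Gated PreCo, concave similarity and bounded returns (Theorem 4.3)** | $\epsilon^{-4}+\delta^{-4}$ |

Table 1: Accuracies refer to unsquared norms. Logarithmic factors are omitted.

We also examine the particular similarity gradient used in the PCRL proofs. It is not the gradient of any function. With two objectives our guarantee survives, but with three the PCRL convergence claims fail for it (Theorem 4.4).

## 2 PRELIMINARIES

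**Multi-objective reinforcement learning** Fix a preference $p$, a probability vector with positive entries. Let $\theta\in\mathbb R^d$ parametrize the policy and let $v(\theta)\in\mathbb R^m$ be its expected returns, which we maximize. Write $g_i=\nabla v_i$ and $G=[g_1,\dots,g_m]$. With $\mathcal W$ the probability simplex, the Pareto residual is
$$P(\theta)=\min_{w\in\mathcal W}\|G(\theta)w\|.$$

**Preference control** A known similarity function $\Psi(v)=\Psi(p,v)$ scores the returns. Write $u=\nabla\Psi$. The similarity gradient is
$$g_s(\theta)=G(\theta)\,u(v(\theta)).$$
Following the PCRL paper, we measure controllability by $\|g_s\|$. This is a first-order criterion and does not assert global alignment with $p$.

**Multi-objective optimization methods** MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) follows the shortest vector $d$ in the convex hull of the gradients. This vector satisfies $g_i^\top d\ge\|d\|^2$ for every $i$. PreCo follows the shortest vector of the form $Gw+\lambda g_s$. It reduces to MGDA at $\lambda=0$ and to similarity ascent as $\lambda\to\infty$.

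## 3 LEARNING WITH A GATED UPDATE

A large fixed $\lambda$ multiplies both curvature and noise. We instead use only the two extreme updates and choose between them with a test. Two-mode updates appear in Mahapatra and Rajan (2020), and Ye and Liu (2022) also switch on the size of the Pareto residual. What is new here is the complexity analysis and its optimality.

### 3.1 Objective estimation

To estimate a mean of variance at most $\sigma^2$ to accuracy $r$ with failure probability $\rho'$, we use the median of means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Form $\lceil8\log(1/\rho')\rceil$ group means, each from $\max\{1,\lceil36\sigma^2/r^2\rceil\}$ samples. Return the group mean that is the center of the smallest ball containing more than half of them. In iteration $t$ we apply this to each objective separately, with $\rho'=\rho/(6mt^2)$.

### 3.2 Updating procedure

The constants $L,C,K$ are defined in Section 4. Put $L_s=L+KC^2$.

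**Algorithm 1 (Gated PreCo).** Start at $\theta_0$. For $t=1,2,\dots$:

1. **Pareto test.** Estimate every $g_i(\theta)$ to accuracy $\epsilon/4$, and let $d$ be the shortest vector in the convex hull of the estimates. If $\|d\|>3\epsilon/4$, take the *Pareto step* $\theta\leftarrow\theta+\frac{\epsilon}{2L}\frac d{\|d\|}$ and start the next iteration.
2. **Similarity test.** Estimate every $g_i(\theta)$ to accuracy $\delta/8$ and every $v_i(\theta)$ to accuracy $\delta/(8KC)$. Put $d=\hat G\,u(\hat v)$. If $\|d\|>3\delta/4$, take the *similarity step* $\theta\leftarrow\theta+\frac{\delta}{4L_s}\frac d{\|d\|}$ and start the next iteration.
3. Return $\theta$.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix B.

### 4.1 Convergence analysis

**Definition 4.1.** *A point $\theta$ is an $(\epsilon,\delta)$-solution if $P(\theta)\le\epsilon$ and $\|g_s(\theta)\|\le\delta$.*

**Assumption 4.1.** *Every $g_i$ is $L$-Lipschitz, $\|g_i\|\le C$, and $v_i\le v_i(\theta_0)+\Delta$.*

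**Assumption 4.2.** *A sample at $\theta$ uses fresh randomness and returns unbiased estimates of all $v_i(\theta)$ and $g_i(\theta)$, each with variance at most $\sigma^2$.*

**Assumption 4.3.** *The gradient $u=\nabla\Psi$ satisfies $u\ge0$, $\mu\le\|u\|_1\le1$, and $\|u(v)-u(v')\|_1\le K\|v-v'\|_\infty$. We allow $\mu=0$.*

The PCRL proof also relies on smoothness, nonnegativity of $u$, and an upper bound on the returns. The condition $\|u\|_1\le1$ is a normalization, and $\mu=1$ is the setting of PCRL Theorem 4.2. That paper assumes an unbiased estimate of $g_s$, which nonlinearity of $u$ generally prevents. We assume only noisy returns.

**Lemma 4.1.** *Put $a=\epsilon^2/(8L)$ and $b=\delta^2/(16L_s)$. Under Assumptions 4.1–4.3, the following hold throughout the run with probability at least $1-\rho$.*

*(a) A Pareto step raises every $v_i$ by at least $a$.*

*(b) At every point along a similarity step with unit direction $y$, we have $g_s^\top y\ge\delta/4$. The step raises $\Psi(v)$ by at least $b$ and lowers no $v_i$ by more than $4Cb/\delta$.*

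*(c) The returned point is an $(\epsilon,\delta)$-solution.*

To state the rates, define
$$S(r)=\frac1{r^2}\Big(1+\frac{\sigma^2}{r^2}\Big),\qquad \kappa=\min\Big\{\frac1\mu,\frac1\delta\Big\}.$$
The quantity $S(r)$ is the optimal cost of $r$-stationarity for a single objective (Carmon et al., 2020; Arjevani et al., 2023).

**Theorem 4.1.** *Under Assumptions 4.1–4.3, with probability at least $1-\rho$, Algorithm 1 returns an $(\epsilon,\delta)$-solution after $n_P$ Pareto steps and $n_S$ similarity steps, where*
$$n_P\le\frac{8L\Delta}{\epsilon^2}\min\Big\{\frac1\mu,\,1+\frac{4C}\delta\Big\},\qquad n_S\le\frac{16L_s\Delta}{\delta^2}.$$
*For fixed $L,C,K,\Delta$ and $\epsilon,\delta\le1/2$, the number of samples is*
$$\mathcal O\Big(\big(\kappa S(\epsilon)+S(\delta)\big)\log\frac m{\epsilon\delta\rho}\Big).$$

No algorithm can improve this by more than the logarithm.

**Theorem 4.2.** *There are universal constants $c,\bar c>0$ with the following property. Let $m\ge2$, $\sigma\ge0$, $\mu\in[0,1]$ and $\epsilon,\delta\in(0,c]$. Suppose a randomized algorithm uses at most $T$ samples and finds an $(\epsilon,\delta)$-solution with probability at least $1/2$ on every instance, of any dimension, satisfying Assumptions 4.1–4.3 with $L=C=K=\Delta=\bar c$. Then*
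$$T\ge c\,\big(\kappa S(\epsilon)+S(\delta)\big).$$
*This remains true if $\Psi$ is required to be concave.*

For $\mu=0$ and $\delta=\epsilon$, the complexity is therefore $\tilde\Theta(\epsilon^{-5})$ with constant noise and $\tilde\Theta(\epsilon^{-3})$ without noise.

**Remark 4.1.** The PCRL theorems display unsquared norms, but their proofs bound squared norms, and we compare with the proofs. Keeping $\lambda\ge1$ explicit in PCRL Eq. (61) gives
$$\mathcal O\Big(\frac\lambda{\alpha T}+\alpha\lambda^3m+\frac1{\beta T}+\beta\lambda^2m^2\Big).$$
Optimizing the step sizes $\alpha,\beta$ yields the first row of Table 1. The increasing schedule of PCRL Theorem 4.4 does not improve this, because PCRL Eq. (79) retains a term of order $(\log T)^{-2}$.

**Remark 4.2.** Theorem 4.1 concerns the final iterate and holds with high probability. Its explicit dependence on $m$ is logarithmic. This uses the $\ell_1$ and $\ell_\infty$ norms of Assumption 4.3, and converting from Euclidean constants can cost powers of $m$.

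### 4.2 Controllability analysis

We next ask when control is nearly free.

**Definition 4.2.** *An instance is $R$-level-bounded if every $v_i$ varies by at most $R$ on the set $\{\theta:\Psi(v(\theta))>\Psi(v(\theta_0))\}$.*

Returns in $[0,R]$ imply this condition.

**Theorem 4.3.** *(a) If $\Psi$ is concave and the instance is $R$-level-bounded, then in Theorem 4.1 also*
$$n_P\le\frac{\Delta+R+R\max\{0,\log(\Delta/b)\}}a.$$
*For fixed $R$, the number of samples is then $\tilde{\mathcal O}(S(\epsilon)+S(\delta))$.*

*(b) Without concavity, level-boundedness does not help. For $\mu=0$ and $m\ge\bar c\log(1/\delta)$, the lower bound of Theorem 4.2 holds on $13$-level-bounded instances.*

Theorem 4.2 and part (b) show that neither hypothesis of part (a) can be dropped. Part (a) covers smooth Tchebycheff similarities (Lin et al., 2024) with bounded rewards.

Finally, the PCRL proofs use the specific field (their Eq. (39))
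$$u^\circ(v)=\Big(\max_i\frac{v_i}{p_i}\Big)p-v.$$
This formula treats the maximum as a constant when differentiating. The result is not a gradient, so Assumption 4.3 does not apply to it.

**Theorem 4.4.** *Let $g_s=G\,u^\circ(v)$.*

*(a) Let $m=2$, let the returns lie in $[0,R]$, and let Assumptions 4.1 and 4.2 hold. For fixed $p$ and $R$, Algorithm 1 with $u^\circ$ rescaled finds an $(\epsilon,\delta)$-solution with probability at least $1-\rho$ using $\tilde{\mathcal O}(S(\epsilon)+S(\delta))$ samples.*

*(b) For every $m\ge3$ and uniform $p$, there are bounded objectives satisfying Assumption 4.1 for which $\|g_s\|\ge3$ everywhere. Run PreCo on them with exact gradients, a sufficiently large constant $\lambda$, and step size $\Theta(T^{-1/2})$. Its average Pareto residual stays bounded away from zero.*

Part (b) shows that PCRL Theorems 4.1, 4.3 and 4.4 do not hold for $u^\circ$ when $m\ge3$. It also shows that no other algorithm can guarantee a small $g_s$ under the same assumptions.

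## 5 CONCLUSION

We determined, up to a logarithm, the sample complexity of reaching Pareto stationarity and similarity stationarity together. Control multiplies the cost of Pareto stationarity by $\min\{1/\mu,1/\delta\}$, and a gated update attains this factor.

Like the standard single-objective constructions, our hard instances for Theorems 4.2 and 4.3(b) are high-dimensional and unbounded below. We do not claim those lower bounds for decision processes with bounded rewards. The level-bounded case with a nonconcave similarity and fixed $m$ also remains open.

## REFERENCES

Anonymous. Customizing reinforcement learning agent with multi-objective preference control. Manuscript under review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

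L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

L. Chen, A. F. M. Saif, Y. Shen, and T. Chen. FERERO: A flexible framework for preference-guided multi-objective learning. *NeurIPS*, 2024.

L. Chen, Q. Xiao, E. H. Fukuda, X. Chen, K. Yuan, and T. Chen. Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance. arXiv:2504.02854, 2025.

ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 2000.

S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 2020.

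D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 1979.

X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.

D. Mahapatra and V. Rajan. Multi-task learning with user preferences: Gradient descent with controlled ascent in Pareto optimization. *ICML*, 2020.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

P. Xiao, H. Ban, and K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. *NeurIPS*, 2023.

M. Ye and Q. Liu. Pareto navigation gradient descent: A first-order algorithm for optimization in Pareto set. *UAI*, 2022.

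## A RELATED WORKS

### A.1 Multi-objective optimization

Stochastic MGDA variants reach Pareto stationarity with order $\epsilon^{-4}$ samples (Xiao et al., 2023; Chen, 2026). Variance reduction gives $\epsilon^{-3}$ with a stronger oracle (ClipVR-MGDA, 2026). These results do not control a nonlinear similarity. Our Pareto test uses the stability of the min-norm value under gradient errors, which is also central in Chen (2026).

### A.2 Preference guidance

FERERO (Chen et al., 2024) imposes preferences as constraints. Its KKT points need not be Pareto stationary for the original objectives (Chen et al., 2025, Proposition 3.17). Roy et al. (2023) and Chen et al. (2025) optimize a general preference over the Pareto set, with different stationarity notions and with convexity or error-bound conditions.

When $\mu>0$ we have $P\le\|g_s\|/\mu$. Optimizing $\Psi\circ v$ to accuracy $\min\{\mu\epsilon,\delta\}$ therefore gives the second row of Table 1. We know of no earlier lower bound that separates the joint problem from its two parts.

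### A.3 Lower bounds

Our basic chain follows Carmon et al. (2020), and the Bernoulli masking follows Arjevani et al. (2023). We arrange chains in blocks to keep the gradient bounded, then couple them to a curve in return space. The link between nonintegrable preference fields and improving cycles, which underlies Theorem 4.4(b), is classical in consumer theory (Hurwicz and Richter, 1979).

## B THEORETICAL PROOFS

### B.1 Proof for Lemma 4.1

By Chebyshev's inequality, each group mean is within $r/3$ of the truth with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\rho'$. In that case the selected ball has radius at most $2r/3$ and contains an accurate group mean, so the error is at most $r$. Each iteration makes at most $3m$ estimates, and $\sum_t3m\rho/(6mt^2)\le\rho$. Assume from now on that all estimates are accurate.

(a) Let $y=d/\|d\|$. The min-norm property gives $\hat g_i^\top y\ge\|d\|>3\epsilon/4$, so $g_i^\top y\ge\epsilon/2$. By smoothness, $v_i$ rises by at least
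$$\frac\epsilon2\cdot\frac\epsilon{2L}-\frac L2\Big(\frac\epsilon{2L}\Big)^2=a.$$

(b) In the similarity test,
$$\|d-g_s\|\le\|(\hat G-G)u(\hat v)\|+\|G(u(\hat v)-u(v))\|\le\frac\delta8+\frac\delta8.\tag{1}$$
Hence $g_s^\top y\ge\delta/2$ at the start of the step. Assumptions 4.1 and 4.3 make $g_s$ Lipschitz with constant $L+KC^2=L_s$. Thus $g_s^\top y\ge\delta/4$ along the whole step, whose length is $\delta/(4L_s)$. Integrating gives a gain of at least $b$ in $\Psi(v)$. Each $v_i$ changes by at most $C\delta/(4L_s)=4Cb/\delta$.

(c) At termination, $P\le3\epsilon/4+\epsilon/4$. By (1), $\|g_s\|\le3\delta/4+\delta/4$. □

Only the statement about the gain in $\Psi(v)$ used that $u$ is a gradient.

### B.2 Proof for Theorem 4.1

Work on the event of Lemma 4.1, and count the steps in any initial segment of the run. Since $u\ge0$ and $\|u\|_1\ge\mu$, a Pareto step raises $\Psi(v)$ by at least $\mu a$. The total gain is at most $\Psi(v(\theta_0)+\Delta\mathbf 1)-\Psi(v(\theta_0))\le\Delta$. Therefore
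$$\mu a\,n_P+b\,n_S\le\Delta.$$
Tracking $v_1$ gives
$$a\,n_P-\frac{4Cb}\delta\,n_S\le\Delta.$$
These two inequalities give the stated step bounds, so the algorithm stops.

With $n=n_P+n_S+1$, there are $n$ Pareto tests and $n_S+1$ similarity tests. The sample count is
$$\mathcal O\Big(\Big[n\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)+(n_S+1)\Big(1+\frac{(1+K^2C^2)\sigma^2}{\delta^2}\Big)\Big]\log\frac{6mn^2}\rho\Big).$$
The inequality $2\epsilon^{-2}\delta^{-2}\le\epsilon^{-4}+\delta^{-4}$ absorbs the mixed term. □

### B.3 Proof for Theorem 4.2

We first build a hard scalar function with initial gap of order $N$ and bounded gradient. We then embed it in objectives whose initial gap is constant. In B.3 and in the proof of Theorem 4.3(b), $\mathcal O(\cdot)$ hides only universal constants.

Let $\phi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ and nondecreasing, with $\phi'\le2$ everywhere and $\phi'\ge1$ on $[1/4,3/4]$. Also $\phi(1/4)\le1/8$, $\phi(1/2)=1/2$ and $\phi(3/4)\ge7/8$.

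**The chain.** Fix $0<\eta\le1/4$ and an integer $1\le N\le\eta^{-2}$. Put $n=\lfloor\eta^{-2}\rfloor$, $J=Nn$, $E(t)=\phi(2t-1)$ and $r(t)=\phi((t+2)/4)$. For $\zeta\in\mathbb R^n$, with the convention $\zeta_0=\eta$, define
$$Q(\zeta)=\eta^2\sum_{j=1}^nE(\zeta_{j-1}/\eta)\,r(\zeta_j/\eta).$$
Then $0\le Q\le1$, $0\le\partial_jQ\le5\eta$ and $\|\nabla Q\|\le5$. The Hessian of $Q$ is tridiagonal with entries $\mathcal O(1)$.

Split $z\in\mathbb R^J$ into consecutive blocks $z^{(1)},\dots,z^{(N)}$ of length $n$. Let $y_l$ be the last coordinate of block $l$. Set
$$e_l=E(\eta y_l),\qquad\omega_l=(1-e_l)\prod_{l'<l}e_{l'},\qquad F(z)=\sum_l\omega_lQ(z^{(l)})+\sum_lA(y_l),$$
where $A(0)=0$ and $A'(y)=5\eta\,E(y/\eta)\,(1-E(\eta y/2))$. Thus $0\le A\le10$, $A''=\mathcal O(1)$, $A=0$ on $(-\infty,\eta/2]$, and $A'=5\eta$ on $[\eta,1/\eta]$.

**Lemma B.1.** *(a) We have $0\le F\le11N$, $0\le\partial_jF\le14\eta$, $\|\nabla F\|\le14$ and $\|\nabla^2F\|=\mathcal O(1)$.*

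*(b) On the set where $|z_j|<\eta/2$ for all $j>k$, the function $F$ does not depend on $z_{k+2},\dots,z_J$.*

*(c) If $z_J<\eta$ and all $z_j\ge-\eta$, then some $j$ has $z_j\le1/\eta$ and $\partial_jF\ge\eta/4$.*

*Proof.* (a) Regard $W=\sum_l\omega_lQ(z^{(l)})$ as a function of independent variables $z$ and $e\in[0,1]^N$. Since $\omega_l\ge0$ and $\sum_l\omega_l\le1$, we have $W\in[0,1]$, $\|\nabla_zW\|\le5$ and $\|\nabla_z^2W\|=\mathcal O(1)$. The function $W$ is affine in each $e_l$, so a derivative in $e_l$ is a difference of two values. Hence
$$|\partial_{e_l}W|\le1,\qquad|\partial_{e_l}\partial_{e_{l'}}W|\le2,\qquad\|\partial_{e_l}\nabla_zW\|\le10.$$
Also $0\le de_l/dy_l\le4\eta$ and $d^2e_l/dy_l^2=\mathcal O(\eta^2)$. The chain rule gives $\partial_jF\le14\eta$ and
$$\|\nabla F\|\le5+9\eta\sqrt N\le14,\qquad\|\nabla^2F\|=\mathcal O(1+\eta\sqrt N+\eta^2N)=\mathcal O(1).$$
The only term of a partial derivative that can be negative is $\partial_{e_l}W\cdot de_l/dy_l\ge-4\eta$. It vanishes unless $y_l\in[1/(2\eta),1/\eta]$, where $A'=5\eta$. So all partial derivatives are nonnegative.

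(b) Let $j\ge k+2$. The factors $E(z_j/\eta)$, $E(\eta z_j)$ and $A(z_j)$ vanish. The remaining occurrence of $z_j$ is in $r(z_j/\eta)$. If $j$ does not start a block, this is multiplied by $E(z_{j-1}/\eta)=0$. If $j$ starts block $l$, it is multiplied by $\omega_l=0$.

(c) Let $l$ be the first block with $y_l<1/\eta$. If $y_l\ge\eta$, then $\partial F/\partial y_l\ge5\eta-4\eta$. Otherwise $\omega_l=1$. Take the first coordinate $j$ of this block with $z_j<\eta$. Its gate $E$ equals $1$, so $\partial_jF\ge\eta\,r'(z_j/\eta)\ge\eta/4$. □

**Hiding the chain.** Let $x\in\mathbb R^{J\times D}$, with the Euclidean norm, where $D$ is chosen later. For hidden indices $\iota_1,\dots,\iota_J\in[D]$, put $z_j=x_{j,\iota_j}$. Let $B=256\eta^{-2}$, and let $\Pi$ be the projection onto $\{x\ge0,\ \|x\|\le B/2\}$. With $\ell=\|x-\Pi x\|$, put $H(x)=\ell^2/2$ if $\ell\le16$, and $H(x)=16\ell-128$ otherwise. Define
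$$f(x)=\chi(x)F(z)-H(x),\qquad\chi(x)=1-\phi(\|x\|/B-1).$$
Let $f_k$ be the same function with the arguments $z_{k+1},\dots,z_J$ of $F$ replaced by zero. It depends only on $\iota_1,\dots,\iota_k$. Put $f_{J+1}=f_J=f$ and $\tau=\eta/(4\sqrt J)$.

**Lemma B.2.** *(a) We have $f(0)\ge0$, $f\le11N$ and $\|\nabla f\|\le31$. The gradient $\nabla f$ is $\mathcal O(1)$-Lipschitz.*

*(b) If $f(x)<-128$ or $\|x\|\ge2B$, then $\|\nabla f(x)\|\ge1$.*

*(c) If $z_J<\eta$, then $\|\nabla f(x)\|\ge\eta/8$.*

*(d) If $|z_j|\le\tau$ for all $j>k$, then $f=f_{k+1}$ near $x$, and $|f-f_k|+\|\nabla f-\nabla f_k\|=\mathcal O(\eta)$ at $x$.*

*Proof.* The vector $\nabla H$ is the projection of $x-\Pi x$ onto the ball of radius $16$, so it is $1$-Lipschitz. Also $\|\nabla(\chi F)\|\le14+22N/B\le15$, and the Hessian of $\chi F$ is $\mathcal O(1)$. This gives (a).

If $\ell\ge16$, then $\|\nabla f\|\ge16-15=1$. If $\ell<16$, then $f\ge-128$ and $\|x\|<B$. This gives (b).

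For (c) we may assume $\ell<16$, so that $\chi=1$ near $x$. The projection is $\Pi x=(1-\vartheta)x_+$, where either $\vartheta=0$, or $\vartheta>0$ and $\|x_+\|>B/2$. Since $\vartheta\|x_+\|\le\ell$, we get $\vartheta\le32/B=\eta^2/8$. The derivative of $H$ in the entry $z_j$ equals $z_j$ if $z_j<0$, and $\vartheta z_j$ otherwise. If some $z_j<-\eta$, the derivative of $f$ in that entry exceeds $\eta$. Otherwise Lemma B.1(c) gives an entry with derivative at least $\eta/4-\vartheta/\eta\ge\eta/8$.

The first claim of (d) follows from Lemma B.1(b). For the second, truncation moves $z$ by at most $\eta/4$, so it changes $F$ and $\nabla F$ by $\mathcal O(\eta)$. At the truncated point, the only partial derivative with index above $k$ that can be nonzero is $\partial_{k+1}F\le14\eta$. Multiplication by $\chi$ preserves these bounds. □

**Embedding the chain in the objectives.** Let $h(t)=-\int_0^{-t}\phi$. This function is concave and nonpositive, with $h'(t)=\phi(-t)$. It vanishes for $t\ge0$ and equals $t+1/2$ for $t\le-1$.

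**Definition B.1.** *An $(N,\nu)$-track for $\Psi$ is a $C^2$ curve $\Gamma:\mathbb R\to\mathbb R^m$ with a starting time $s_0\le0$, such that $|\Gamma_i'|,|\Gamma_i''|=\mathcal O(1)$ and $\Gamma_i\le\Gamma_i(s_0)+\mathcal O(1)$ for all $i$. Moreover, for every $s\le11N+1$ and $\beta\in[0,1/4]$, with $u=u(\Gamma(s)-\beta\mathbf 1)$, one of the following holds:*

*(i) $\Gamma_i'(s)\ge1$ for all $i$;*

*(ii) $u^\top\Gamma'(s)\ge\max\{\|u\|_1,\nu\}$;*

*(iii) $s\le-128$ and $u^\top\Gamma'(s)\ge\nu$.*

Given a track, define objectives of $\theta=(s,x)$, started at $\theta_0=(s_0,0)$, by
$$v(s,x)=\Gamma(s)+h(f(x)-s)\,\mathbf 1.\tag{2}$$
We have $v(\theta_0)=\Gamma(s_0)$. By Lemma B.2(a), Assumption 4.1 holds with universal constants. The bound on $\nabla f$ is what keeps the composition with $h$ uniformly smooth.

**Lemma B.3.** *Given an $(N,\nu)$-track, consider any algorithm that uses $T\le c_1NS(\eta)$ samples, where $c_1>0$ is universal. There is an instance (2), with an oracle satisfying Assumption 4.2, on which with probability at least $3/4$ the output satisfies*
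$$P\ge\eta/16\quad\text{or}\quad\|g_s\|\ge\nu/2.\tag{3}$$

*Proof.* **Step 1: (3) holds wherever $\|\nabla f(x)\|\ge\eta/8$.** Write $h'=h'(f(x)-s)$. Then
$$g_i=\big(\Gamma_i'(s)-h',\ h'\nabla f(x)\big).$$
If $h'\ge1/2$, the common $x$-component gives $P\ge\eta/16$. Otherwise $f(x)-s>-1/2$. Then $s\le11N+1$ and $h(f(x)-s)\in[-1/4,0]$, so one of the track conditions applies.

- Under (i), every $s$-component exceeds $1/2$, so $P\ge1/2$.
- Under (ii), the $s$-component of $g_s$ is $u^\top\Gamma'-h'\|u\|_1\ge\nu/2$.
- Under (iii), either $h'=0$, or $f(x)<s\le-128$ and hence $\|\nabla f(x)\|\ge1$. In both cases the $x$-component of $g_s$ has norm at least $h'\|u\|_1$. The $s$-component is at least $\nu-h'\|u\|_1$. One of the two is at least $\nu/2$.

**Step 2: the oracle.** Let $O_k(\theta)$ list the values and gradients of (2) with $f_k$ in place of $f$. At a query, let $k$ be the largest index with $|z_k|>\tau$, or $0$ if there is none. Draw $\xi\sim\mathrm{Bernoulli}(q)$ and return
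$$O_k+\frac\xi q\,(O_{k+1}-O_k).\tag{4}$$
By Lemma B.2(d), $O_{k+1}$ is the true answer, so (4) is unbiased. The same lemma, with the bounds on $h'$, $h''$ and $\nabla f$, shows that each value and each gradient in $O_{k+1}-O_k$ has norm at most $c_2\eta$, for a universal $c_2$. Each variance is at most $c_2^2\eta^2(1-q)/q$. The choice $1/q=\max\{1,\sigma^2/(c_2\eta)^2\}$ therefore satisfies Assumption 4.2. Choose $c_1$ so that $T\le J/(8q)$.

**Step 3: the algorithm does not reach the end of the chain.** Draw the $\iota_j$ independently and uniformly. Let $k_t$ be the number of successes among the first $t$ coins, capped at $J$. Treat the output as query $T+1$.

Consider an ideal run with the same randomness, in which query $t$ computes the index $k$ in (4) using only $z_1,\dots,z_{k_{t-1}}$. Condition on the coins and on the algorithm's random seed. By induction, ideal query $t$ depends only on $\iota_1,\dots,\iota_{k_{t-1}}$.

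Call ideal query $t$ *lucky* if $\|x\|<2B$ and $|z_j|>\tau$ for some $j>k_{t-1}$. A query with $\|x\|<2B$ has at most $4B^2/\tau^2$ entries exceeding $\tau$ in absolute value. Each ideal query is therefore lucky with probability at most $4B^2/(\tau^2D)$. Take $D\ge32B^2(T+1)/\tau^2$. Then no ideal query is lucky with probability at least $7/8$.

When $\|x\|\ge2B$, all the $O_k$ coincide. So if no query is lucky, the real and ideal runs agree. Markov's inequality gives $\Pr(k_T=J)\le qT/J\le1/8$. Hence, with probability at least $3/4$, the output has $\|x\|\ge2B$ or $|z_J|\le\tau$. Lemma B.2(b,c) and Step 1 then give (3). By averaging, the same probability bound holds for some fixed choice of the indices. □

*Proof of Theorem 4.2.* Take $c\le1/128$, so that the values of $\eta$ below are at most $1/4$.

**A linear similarity.** Let $\Psi(v)=v_1$, $\Gamma(s)=h(s-13)\mathbf 1$ and $s_0=0$. Condition (i) holds for $s\le12$, so this is a $(1,1)$-track. All objectives coincide, so $P=\|g_s\|$. Lemma B.3 with $\eta=32\min\{\epsilon,\delta\}$ gives
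$$T=\Omega\big(S(\epsilon)+S(\delta)\big).\tag{5}$$

**Choice of parameters.** Now put
$$\eta=32\epsilon,\qquad N=\Big\lfloor\min\Big\{\frac1\mu,\ \frac1{1200\,\delta},\ \frac1{\eta^2}\Big\}\Big\rfloor.\tag{6}$$
If the third term attains the minimum, then $\delta\le\epsilon^2$, so $\kappa S(\epsilon)\le S(\delta)$ and (5) suffices. If it does not and $N<129$, then $\kappa=\mathcal O(1)$ and (5) again suffices. We may therefore assume $N\ge129$ and $N=\Omega(\kappa)$.

**A long track.** Take the smoothed minimum of $v_1$ and $v_2/N$,
$$\Psi(v)=v_1+h(v_2/N-v_1).$$
It is concave. Its gradient is $u=(1-h',h'/N)$, with $h'$ evaluated at $v_2/N-v_1$. Hence $\mu\le1/N\le\|u\|_1\le1$ and $K\le8$. Let $s_0=-3N$ and
$$\Gamma_1(s)=\frac{h(s)}N+24\,\phi(s+N)-18,\qquad\Gamma_2(s)=\phi(3+s/N)\,h(s-12N).$$
The first two derivatives are $\mathcal O(1)$. Also $\Gamma_1(s_0)\ge-21$, $\Gamma_1\le6$, $\Gamma_2(s_0)=0$ and $-15N\le\Gamma_2\le0$. On $[-2N,11N+1]$ we have $\Gamma_2'=1$. For every shift $\beta\in[0,1/4]$:

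- If $s\le-N+1/4$, then $\Gamma_1\le-15$, so $u=(1,0)$. Since $\Gamma_1'\ge1/N$, condition (iii) holds with $\nu=1/N$.
- If $-N+1/4\le s\le-N+3/4$, condition (i) holds.
- If $-N+3/4\le s\le11N+1$, then $\Gamma_1\ge2$, so $u=(0,1/N)$. Condition (ii) holds with $\nu=1/N$.

Thus $\Gamma$ is an $(N,1/N)$-track. Since $\eta/16>\epsilon$ and $1/(2N)>\delta$, a point satisfying (3) is not a solution. Lemma B.3 gives $T=\Omega(\kappa S(\epsilon))$, which we combine with (5). For $m>2$, repeat the second objective and let $\Psi$ ignore the copies. □

### B.4 Proof for Theorem 4.3

**Part (a).** Work on the event of Lemma 4.1. At most $\Delta/a$ Pareto steps precede the first similarity step. After that step, all iterates lie in the set $\Lambda$ of Definition 4.2.

Let $\mathcal E=\sup(\Psi\circ v)-\Psi(v(\theta))$. This gap is at most $\Delta$ and never increases. Consider a Pareto step from $\theta\in\Lambda$ to $\theta^+$. Both points lie in $\Lambda$, so $a\le R$. For every $\theta'\in\Lambda$,
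$$v(\theta^+)\ge v(\theta)+a\mathbf 1\ge v(\theta)+\frac aR\big(v(\theta')-v(\theta)\big).$$
By monotonicity and concavity, the step multiplies $\mathcal E$ by at most $1-a/R$.

A similarity step requires $\mathcal E\ge b$. Hence at most $(R/a)\max\{0,\log(\Delta/b)\}$ Pareto steps lie between the first and last similarity steps. At most $R/a$ follow the last one. The sample count in B.2 completes this part.

**Part (b).** We keep a long track inside a fixed box by using a monotone counter. Put $\psi_0=0$ and $M_0=0$. Define $M_{j+1}=2M_j+3$ and, for $w\in[0,1]^{3j}$ and $t\in[0,1]^3$,
$$\psi_{j+1}(w,t)=(1-t_1)\psi_j(w)+t_1\big[M_j+1+t_2+t_3(\psi_j(w)+1)\big].$$
By induction, $\psi_j$ is multilinear and nondecreasing, with $\psi_j(0)=0$ and $0\le\psi_j\le M_j$.

Let $X_j$ and $Y_j$ be the suprema of $\sum_i|\partial_i\psi_j|$ and $\sum_{i,i'}|\partial_i\partial_{i'}\psi_j|$. The coefficient of $\psi_j$ in the recursion is $1-t_1+t_1t_3\in[0,1]$. Therefore
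$$X_{j+1}\le X_j+3M_{j+1},\qquad Y_{j+1}\le Y_j+4X_j+2(M_j+2).$$
It follows that $X_j\le6M_j$ and $Y_j\le26M_j$.

A *move* between vertices of the cube raises one bit and may lower others. We require that, on the face spanned by the changing bits, $\psi_j$ equals the raised coordinate plus a constant. There is a sequence of $M_j$ moves starting from $0$. Indeed, given such a sequence for $j$, the following one works for $j+1$:

1. Run the sequence for $j$ with $t=0$.
2. Raise $t_1$.
3. Raise $t_2$ while resetting $w$ to $0$.
4. Raise $t_3$.
5. Run the sequence for $j$ again.

Choose $\eta$ and $N$ by (6). The linear instance behind (5) is $13$-level-bounded, so as before we may assume $N\ge129$ and $N=\Omega(1/\delta)$. Take the least $j$ with $M:=M_j\ge11N+1$. Then $M\le25N$ and $3j=\mathcal O(\log(1/\delta))$. Define
$$\Psi(v)=\frac1{12M}\,\psi_j\big(\phi(v_1),\dots,\phi(v_{3j})\big).$$
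The bounds on $X_j$ and $Y_j$ give Assumption 4.3 with $\mu=0$ and $K=\mathcal O(1)$. Any further objectives are copies that $\Psi$ ignores.

Set $s_0=0$ and $\Gamma(s)=(s-2)\mathbf 1$ for $s\le0$. The interval $[k-1,k]$ performs move $k$. At integer times a coordinate equals $-2$ if its bit is $0$, and $3$ if its bit is $1$. Call $[k-0.6,k-0.4]$ the *window*. We use four fixed $C^2$ profiles, one for each pair of old and new bit values. They take values in $[-3,4]$, have slope $1$ near both endpoints, and have slope at least $1$ outside the window. In addition:

- The raised coordinate moves from $0.5$ to $0.7$ with slope $1$ inside the window.
- An unchanged coordinate stays within distance $1$ of its starting value, descending inside the window to offset its rise.
- A lowered coordinate makes its descent inside the window.

After time $M$, flatten every coordinate smoothly within $[-3,4]$.

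For $s\le M$ outside the windows, condition (i) holds. Inside a window, after any shift $\beta\in[0,1/4]$, each unchanged coordinate has $\phi$ equal to its bit and $\phi'=0$. By the definition of a move, $u$ is then supported on the raised coordinate. That coordinate lies in $[1/4,3/4]$, so
$$u^\top\Gamma'=\|u\|_1\ge\frac1{12M}\ge\frac1{300N}.$$
Thus $\Gamma$ is an $(N,1/(300N))$-track. Since $1/(600N)>\delta$, Lemma B.3 gives $T=\Omega(S(\epsilon)/\delta)$, which we combine with (5).

It remains to check level-boundedness. We have $\Psi(v(\theta_0))=0$, and $\Psi(v)>0$ forces some $v_i>0$. By (2), all coordinates of $v$ are at most $4$ and differ by at most $7$. Hence $v\in[-7,4]^m$ wherever $\Psi(v)>0$. □

### B.5 Proof for Theorem 4.4

**Part (a).** Run Algorithm 1 with $u=(p_{\min}/R)\,u^\circ$, clipping its argument to $[0,R]^2$, and scale $\delta$ by the same factor. Then $u\ge0$, $\|u\|_1\le1$, and $u$ is Lipschitz with $K=2/R$. All statements of Lemma 4.1 that do not mention $\Psi$ therefore apply.

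Use the potential $\Phi=\min_iv_i/p_i\in[0,2R]$. A Pareto step raises it by at least $a$. Along a similarity step, $g_s^\top y\ge\delta/4$, so $u$ never vanishes. Hence the ratios $v_1/p_1$ and $v_2/p_2$ never meet during the step, and the index $i$ of the smaller one is fixed.

Because $m=2$, the vector $u$ is supported on this index. Since $0<u_i\le1$, we have $g_i^\top y\ge\delta/4$ throughout the step, and $\Phi$ rises by at least $b$. Thus $a\,n_P+b\,n_S\le2R$. The sample count in B.2 completes this part.

**Part (b).** Let $m=3$ and $\theta\in\mathbb R$. Define
$$k(\theta)=3+2\cos\theta,\qquad\beta(\theta)=5+3\sin\theta+\tfrac12\sin2\theta,$$
$$v(\theta)=\big(\sin\theta+k\beta,\ \ \sin\theta+\beta,\ \ \sin\theta-\beta\big).$$
These functions are smooth and periodic, so Assumption 4.1 holds. Adding a common constant makes the returns positive without changing $u^\circ$.

Since $k\ge1$ and $3/2\le\beta\le17/2$, the first coordinate is largest. Thus $u^\circ=(0,(k-1)\beta,(k+1)\beta)$, and
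$$g_s=2\beta\,(k\cos\theta-\beta')=2\beta\,(2\cos^2\theta-\cos2\theta)=2\beta\in[3,17].$$
For $m>3$, repeat the first objective. The copies receive weight zero.

Choose $\theta^*$ with $\cos\theta^*=0.3$ and $\sin\theta^*<0$. At this point $\beta'=0.08$ and $k'>0$, so $v_1'>0.3$, $v_2'=0.38$ and $v_3'=0.22$. Hence $P\ge0.2$ on an interval $I$ around $\theta^*$ and on its periodic translates.

With exact gradients, PreCo updates $\theta_{t+1}=\theta_t+\alpha(Gw_t+\lambda g_s)$ for some $w_t\in\mathcal W$. If $\lambda\ge\max_i\sup|v_i'|$, every increment lies in $[2\lambda\alpha,18\lambda\alpha]$, whatever the weights are. In $T$ steps the iterates cross at least $\lambda\alpha T/\pi-2$ full translates of $I$. Each crossing contains at least $|I|/(18\lambda\alpha)-1$ iterates. For $\alpha=\Theta(T^{-1/2})$, it follows that $\Omega(T)$ iterates have $P\ge0.2$. □
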